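\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{thmIntro}{Theorem}
\renewcommand{\thethmIntro}{\Alph{thmIntro}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathbb{SC}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\pol}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The rays of the submodular cone are asymptotically dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

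\begin{document}

\begin{abstract}
The problem of describing the extreme rays of the submodular cone, or equivalently the indecomposable deformed permutahedra, was raised by Edmonds in 1970. We show that, in high dimension, indecomposability does not restrict the large-scale shape of these polytopes. Every deformed permutahedron in the cube $[0,1]^n$, whose $\ell_1$-diameter is $n$, lies within $\ell_1$-Hausdorff distance $O(\sqrt n\log n)$ of an indecomposable deformed permutahedron in $\R^n$. Moreover, if $t_n$ is the total number of rays, then $t_n^{1-o(1)}$ different rays have a representative within this distance.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A function $f\colon 2^{[n]}\to\R$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq[n]$, and \emph{modular} if equality always holds. Submodular functions form a polyhedral cone $\SC_n$ whose lineality space consists of the modular ones. By a \emph{ray} of $\SC_n$ we mean a face of dimension one modulo this space, and we write $t_n$ for the number of rays.

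A submodular function with $f(\varnothing)=0$ defines the polytope
\[
\pol P_f=\Bigl\{x\in\R^n ~;~ \sum_{i\in S}x_i\le f(S)\text{ for all }S\subseteq[n],\ \sum_{i\in[n]}x_i=f([n])\Bigr\}.
\]
These are the \emph{deformed} (or \emph{generalized}) \emph{permutahedra} \cite{Edm70,Pos09}. Sums of functions correspond to Minkowski sums, so the rays correspond to the indecomposable deformed permutahedra, up to translation and dilation.

The problem of understanding the rays appears in the work of Edmonds \cite{Edm70} and Shapley \cite{Sha71}. Since then there have been criteria for extremality \cite{Ngu78,SK16}, explicit families such as truncated measures \cite{RW73} and connected matroids \cite{Ngu78}, large computations \cite{CC25}, and asymptotic estimates \cite{HY23}. Loho, Padrol and Poullot \cite{LPP25} proved that $t_n\ge 656^{2^{n-5}}>2^{2^{n-2}}$ for $n\ge5$. They build a ray of $\SC_{n+1}$ from two suitable rays of $\SC_n$, which become its top and bottom faces.

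These results say that there are many rays, but not where they lie in the cone. What can an indecomposable deformed permutahedron look like? For unrestricted convex bodies the answer is classical. In dimension at least three, simplicial polytopes are indecomposable \cite{She63}, so the indecomposable bodies are dense. Extremal convex functions of several variables are dense as well \cite{Joh74,Bro78}. For deformed permutahedra one cannot perturb the vertices freely, because the edge directions are prescribed. Each $\SC_n$ has only finitely many rays, so density can only hold asymptotically. It fails for the rays coming from matroids, which all stay far from the regular permutahedron (Remark~\ref{rmk:matroids}).

We prove that the set of all rays is asymptotically dense, and that on the exponential scale there are as many rays near any given shape as there are in the whole cone.

\subsection{Results}
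The construction of \cite{LPP25} starts from two submodular functions $f_0,f_1$ that \emph{form a quotient}, which means that $f_1-f_0$ is nonincreasing, and joins them along one new coordinate. To approximate an arbitrary function, we have to allow $f_0$ and $f_1$ to be highly decomposable. We do this by replacing the new coordinate with a logarithmic number of weighted coordinates, which we call a \emph{ruler}. Say that $f_0$ and $f_1$ are \emph{coprime} if the linear spans of the smallest faces containing them share only the modular functions.

\begin{thmIntro}[Theorem~\ref{thm:ruler}]\label{thm:A}
Let $f_0,f_1$ be submodular functions on $n$ elements such that $f_1-f_0$ is nonincreasing with values in $\{0,1,\dots,2^r\}$. There is an explicit submodular function on $n+3(r+1)$ elements that restricts to $f_0$ and, up to a constant, to $f_1$ on two opposite subcubes, and that spans a ray if and only if $f_0$ and $f_1$ are coprime.
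\end{thmIntro}

We then find a coprime pair close to a given function. Randomly deleting a few elements makes some elementary submodular inequality below each set almost tight. Small perturbations make these inequalities exactly tight, one layer of the Boolean lattice at a time, and $O(\log n)$ coordinates suffice to store all the perturbations. This gives one ray. A second use of rulers turns it into a large family of nearby rays, by inserting arbitrary rays of a fixed cone $\SC_m$ into almost all subcubes in a parallel class.

A \emph{polymatroid} is a nondecreasing submodular function with $f(\varnothing)=0$. Our main result is the following.

\begin{thmIntro}[Theorem~\ref{thm:main}]\label{thm:B}
There is an absolute constant $C$ such that the following holds for every $\delta>0$ and all $n\ge n_0(\delta)$. Let $f$ be a polymatroid on $[n]$ with $f(\{i\})\le1$ for all $i$, and let $1/n\le\eps\le1$. Then at least $t_n^{1-\delta}$ different rays of $\SC_n$ contain a function $g$ with
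\[
|g(S)-f(S)|\ \le\ \eps f(S)+\frac{C\log^2n}{\eps}\qquad\text{for all }S\subseteq[n].
\]
\end{thmIntro}

The function $g$ has the same ground set as $f$. In terms of polytopes, we get:

\begin{thmIntro}[Corollary~\ref{cor:polytopes}]\label{thm:C}
For every deformed permutahedron $\pol P\subseteq[0,1]^n$, there are $t_n^{1-o(1)}$ indecomposable deformed permutahedra in $\R^n$, none a translated dilate of another, within $\ell_1$-Hausdorff distance $O(\sqrt n\log n)$ of $\pol P$. For $1<p<\infty$, the same holds for the $\ell_p$-distance with the bound $O(n^{1/(p+1)}\log^2n)$. These estimates are uniform in $\pol P$.
\end{thmIntro}

The cube has $\ell_p$-diameter $n^{1/p}$, so for fixed $p$ the error relative to the cube tends to zero. We do not claim that the approximating polytopes lie inside the cube. For large $n$, each of these small neighborhoods already meets more than $2^{2^{n-2}}$ rays. Some additive error is unavoidable in Theorem~\ref{thm:B} (Remark~\ref{rmk:lower}), but we do not know the optimal rate.

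\section{Rulers and coprime pairs}\label{sec:rulers}

In this section we fix notation and prove Theorem~\ref{thm:A}. We work with set functions, and return to polytopes only to measure distances.

\subsection{Squares, faces, and rays}
Let $N$ be a finite set. A \emph{function on $N$} is a map $f\colon2^N\to\R$, and $\|f\|=\max_A|f(A)|$. We write $A+a$ and $A-a$ for $A\cup\{a\}$ and $A\setminus\{a\}$. For $a\notin A$, the \emph{marginal} of $a$ at $A$ is $\partial_af(A)=f(A+a)-f(A)$. A function on $N$ is also regarded as a function on any larger set, by ignoring the new elements.

For distinct $a,b\notin A$, the \emph{square} $e=(a,b\,|\,A)$ has \emph{directions} $a,b$, \emph{bottom} $A$, \emph{sides} $A+a$ and $A+b$, and \emph{top} $A+a+b$. The \emph{slack} of $f$ on $e$ is
\[
\Delta_ef=f(A+a)+f(A+b)-f(A)-f(A+a+b)=\partial_af(A)-\partial_af(A+b),
\]
and $e$ is \emph{tight} for $f$ if $\Delta_ef=0$. A function is submodular if and only if all its slacks are nonnegative, and modular if and only if they all vanish. We denote the space of modular functions by $\Mod$. For a submodular function $f$, the linear span of the smallest face containing $f$ is
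\[
\V(f)=\{v ~;~ \Delta_ev=0\text{ for every square $e$ that is tight for }f\}.
\]
We say that $f$ \emph{is a ray} if $f\notin\Mod$ and $\V(f)=\R f+\Mod$. Note that if $v\in\V(f)$, then $v(\,\cdot\cup B)\in\V(f(\,\cdot\cup B))$ on every subcube.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $\mathcal D\subseteq2^N$ be a down-set. If every $A\in\mathcal D$ with $|A|\ge2$ is the top of a square that is tight for $v$, then $v$ agrees on $\mathcal D$ with a modular function. The symmetric statement holds for up-sets and bottoms.
\item Let $f$ be submodular on $N$. When $f$ is regarded as a function on $N\cup Z$, the space $\V(f)$ only grows by modular functions. In particular, a ray remains a ray.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), subtract the modular function that agrees with $v$ on the sets of size at most one, and use induction on $|A|$. For (2), every square with a direction $z\in Z\setminus N$ is tight for $f$, so $\partial_zv$ is constant for all $v\in\V(f)$.
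\end{proof}

We denote by $d_p$ the Hausdorff distance for the $\ell_p$-norm.

\begin{lemma}\label{lem:hausdorff}
If $f,g\in\SC_n$ vanish on $\varnothing$, then $d_1(\pol P_f,\pol P_g)\le3\|f-g\|$.
\end{lemma}

\begin{proof}
The distance $d_1$ is the largest difference between the two support functions on $[-1,1]^n$. By the greedy algorithm \cite{Edm70}, the support function of $\pol P_f$ at $c\in[-1,1]^n$ equals $\int_{-1}^1f(\{i~;~c_i>t\})\,dt-f([n])$.
\end{proof}

\subsection{Rulers}

\begin{definition}
For integers $r\ge0$ and $c\ge3$, an \emph{$(r,c)$-ruler} is a set $Y=\{y_{j,l}~;~0\le j\le r,\ 1\le l\le c\}$ with weights $w(y_{j,l})=2^j$. We set $w(T)=\sum_{y\in T}w(y)$. The $c$ elements of weight $2^r$ are \emph{heavy}, and the elements with a given index $l$ form the $l$-th \emph{row}. For a set $N$ disjoint from $Y$ and a nonincreasing function $\chi\colon2^N\to\{0,1,\dots,2^r\}$, we define
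\[
R_\chi(A\cup T)=\min\bigl(0,\ \chi(A)+2^r-w(T)\bigr)\qquad(A\subseteq N,\ T\subseteq Y).
\]
\end{definition}

\begin{lemma}\label{lem:ruler}
The function $R_\chi$ is nonincreasing and satisfies $\|R_\chi\|\le c\,2^{r+1}$. Moreover:
\begin{enumerate}
\item $R_\chi(A\cup T)=0$ if $|T|\le1$;
\item $R_\chi(A\cup T)=\chi(A)+2^r-w(T)$ if $T$ contains two heavy elements, in particular if $|Y\setminus T|\le1$;
\item $\Delta_eR_\chi\ge\min(0,\Delta_e\chi)$ for every square $e$ of $N\cup Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only (3) needs an argument. The function $\chi+2^r-w$ is nonincreasing and has the same slacks as $\chi$. Let $\alpha$ be its value at the top of $e$, let $\beta,\beta'\ge\alpha$ be its values at the sides, and let $\gamma$ be its value at the bottom. Put $\gamma'=\beta+\beta'-\alpha=\gamma+\Delta_e\chi$. The function $\phi=\min(0,\cdot)$ is concave, so $\phi(\beta)+\phi(\beta')\ge\phi(\alpha)+\phi(\gamma')$. It is also nondecreasing and $1$-Lipschitz, so
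$\Delta_eR_\chi\ge\phi(\gamma')-\phi(\gamma)\ge\min(0,\gamma'-\gamma)$.
\end{proof}

\subsection{From coprime pairs to rays}

\begin{definition}
Two submodular functions $f_0,f_1$ on $N$ are \emph{coprime} if $\V(f_0)\cap\V(f_1)=\Mod$.
\end{definition}

\begin{example}\label{exm:coprime}
Suppose that $f_0$ is a ray and that some square is tight for $f_1$ but not for $f_0$. Then $f_0$ and $f_1$ are coprime, however decomposable $f_1$ is.
\end{example}

\begin{theorem}\label{thm:ruler}
Let $f_0,f_1$ be submodular functions on $N$ such that $\chi=f_1-f_0$ is nonincreasing with values in $\{0,1,\dots,2^r\}$, and let $Y$ be an $(r,c)$-ruler. Then
\[
F=f_0+R_\chi=\min(f_0,\ f_1+2^r-w)
\]
is submodular on $N\cup Y$ and has a square of slack $1$. It is a ray if and only if $f_0$ and $f_1$ are coprime.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ruler}(3), we have
\begin{equation}\label{eq:slack}
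\Delta_eF\ge\min(\Delta_ef_0,\Delta_ef_1)\ge0 .
\end{equation}
Put $\ell(A)=\chi(A)+2^r\in[2^r,2^{r+1}]$. Every integer in $[0,2^{r+1}-1]$ is the weight of a subset of any given row. If $T$ is a subset of the third row with weight $\ell(\varnothing)-1$, then $F$ has slack $1$ on $(y_{0,1},y_{0,2}\,|\,T)$.

Assume that $f_0$ and $f_1$ are coprime, and let $v\in\V(F)$. Fix $A\subseteq N$. The function $F(A\cup\cdot\,)$ is modular on the down-set $\{w(T)\le\ell(A)\}$ and on the up-set $\{w(T)\ge\ell(A)\}$. By Lemma~\ref{lem:basic}(1),
\[
v(A\cup T)=\begin{cases}\alpha_A+\sum_{y\in T}a_y&\text{if }w(T)\le\ell(A),\\ \beta_A+\sum_{y\in T}b_y&\text{if }w(T)\ge\ell(A),\end{cases}
\]
where $a_y=\partial_yv(A)$ and $b_y=\partial_yv(A\cup(Y-y))$. These two numbers do not depend on $A$. Indeed, for $x\in N\setminus A$, the squares $(x,y\,|\,A)$ and $(x,y\,|\,A\cup(Y-y))$ are tight for $F$ by Lemma~\ref{lem:ruler}(1) and~(2).

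Put $d(T)=\sum_{y\in T}(a_y-b_y)$. Comparing the two expressions gives
\begin{equation}\label{eq:level}
d(T)=\beta_A-\alpha_A\qquad\text{whenever }w(T)=\ell(A).
\end{equation}
Suppose that $T_1$ and $T_2$ have the same weight, between $1$ and $2^r$, and avoid a common row. Adding the same subset of that row to both brings their weight to $\ell(\varnothing)$, so $d(T_1)=d(T_2)$. We apply this to the pairs $\{y_{j,l}\},\{y_{j,l'}\}$ and $\{y_{j+1,1}\},\{y_{j,1},y_{j,2}\}$, and find that $d=\lambda w$ for some $\lambda\in\R$. Every $\ell(A)$ is the weight of a subset of $Y$, so \eqref{eq:level} gives $\beta_A-\alpha_A=\lambda\ell(A)$. Therefore
\[
v(A\cup T)=\alpha_A+\sum_{y\in T}a_y+\lambda R_\chi(A\cup T).
\]
Thus $v-\lambda F$ is the sum of a modular function and a function $u$ on $N$. Restricting to $T=\varnothing$ and to $T=Y$ shows that $u\in\V(f_0)\cap\V(f_1)=\Mod$. Hence $F$ is a ray.

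Conversely, \eqref{eq:slack} shows that $\V(f_0)\cap\V(f_1)\subseteq\V(F)$. A nonmodular function on $N$ cannot lie in $\R F+\Mod$, because $F$ has positive slack on a square with both directions in $Y$. So $f_0$ and $f_1$ are coprime if $F$ is a ray.
\end{proof}

\begin{remark}
The minimum of two submodular functions with monotone difference is well known to be submodular \cite{Lov83}; for matroid quotients this is the Higgs lift \cite{Hig68}. When $N=\varnothing$, the function $F$ is a truncated measure, and the argument that $d$ is proportional to $w$ is the nondegeneracy argument of Rosenm\"uller and Weidner \cite{RW73}. The point of Theorem~\ref{thm:ruler} is that a single ruler fixes all $2^{|N|}$ values of $f_1-f_0$, up to a common scale.
\end{remark}

\section{Many rays near every shape}\label{sec:dense}

The goal of this section is to prove Theorems~\ref{thm:B} and~\ref{thm:C}. We first smooth the given function, then construct one ray near it, and finally construct many rays near that one.

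\subsection{Smoothing}
Let $f$ be a polymatroid. For $\theta\in[0,1]$, let $S_\theta$ be the random subset of $S$ that keeps each element independently with probability $\theta$. For $0<\eps\le1$, we set
\[
f_\eps(S)=\frac1\eps\int_{1-\eps}^1\E f(S_\theta)\,d\theta .
\]
The next lemma uses the familiar concavity of the multilinear extension in nonnegative directions; see \cite{CCPV11}.

\begin{lemma}\label{lem:smooth}
Let $f$ be a polymatroid with $f(\{i\})\le1$ for all $i$. Then $f_\eps$ is a polymatroid and $(1-\eps)f\le f_\eps\le f$. Moreover, every set $S$ with $|S|\ge2$ is the top of a square on which $f_\eps$ has slack at most $2/(\eps|S|)$.
\end{lemma}

\begin{proof}
The function $f_\eps$ is an average of polymatroids of the form $S\mapsto f(S\cap D)$. Fix $S$ and put $\varphi(\theta)=\E f(S_\theta)$. Then
\[
\varphi'(\theta)=\sum_{i\in S}\E\,\partial_if((S-i)_\theta)\in[0,|S|],\qquad
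-\varphi''(\theta)=\sum_{i\ne j}\E\,\Delta_{(i,j\,|\,(S-i-j)_\theta)}f\ge0,
\]
where the second sum runs over ordered pairs in $S$. As $\varphi$ is concave and nondecreasing with $\varphi(0)=0$, we have $\theta f(S)\le\varphi(\theta)\le f(S)$.

The slack of $A\mapsto\E f(A_\theta)$ on $(i,j\,|\,S-i-j)$ is $\theta^2$ times the corresponding term of $-\varphi''(\theta)$. Hence
\[
\sum_{i\ne j}\Delta_{(i,j\,|\,S-i-j)}f_\eps\le\frac{\varphi'(1-\eps)-\varphi'(1)}{\eps}\le\frac{|S|}{\eps}.
\]
One of these $|S|(|S|-1)$ terms is at most $1/(\eps(|S|-1))\le2/(\eps|S|)$.
\end{proof}

\subsection{One ray near a given function}

\begin{proposition}\label{prop:one}
Let $X$ be a set with $2\le|X|\le n$, and let $1\le B\le2n$. Let $f$ be a submodular function on $X$ such that every set $S$ with $|S|\ge2$ is the top of a square of slack at most $B/|S|$. Then there are a set $N_0\supseteq X$ with $|N_0\setminus X|=O(\log n)$ and a ray $F$ on $N_0$, having a square of slack $1$, such that
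\[
\|n^{-3}F-f\|=O(B\log^2n).
\]
The implied constants are absolute.
\end{proposition}

\begin{proof}
\emph{Step 1: rounding.} Put $K=n^3$ and $b(S)=\lfloor Kf(S)\rfloor-|S|^2$. Rounding changes each slack by less than $2$, and $-|S|^2$ has slack $2$ on every square. So $b$ is an integer-valued submodular function with $\Delta_eb\le K\Delta_ef+4$, and $\|b/K-f\|\le1$.

For $|S|\ge2$, let $s(S)$ be the least slack of $b$ on a square with top $S$. Put $s_k=\lceil2KB/k\rceil$ for $k\ge1$, and $s_0=s_1$. The sequence $(s_k)$ is nonincreasing, and $0\le s(S)\le s_{|S|}$ because $K/n\ge4$.

\smallskip
\emph{Step 2: tightening one layer.} For $2\le k\le|X|$, define
\[
h_k(S)=s_k\min(|S|,k+1)+\begin{cases}s(S)&\text{if }|S|=k,\\0&\text{otherwise.}\end{cases}
\]
We compute the slacks of $h_k$. On a square with top $S$ of size $k$, the slack is $-s(S)$. On a square with sides of size $k$, it is nonnegative. On a square with bottom $S$ of size $k$, it is $s_k-s(S)\ge0$. On all other squares it is zero. Hence $b+h_k$ is submodular, and every set of size $k$ is the top of a square that is tight for $b+h_k$.

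The marginals of $h_k$ at a set $S$ lie in $[0,2s_k]$ if $|S|\le k$, and vanish otherwise. The function $\Lambda(S)=2\sum_{l=0}^{|S|-1}s_l$ is submodular and satisfies
\begin{equation}\label{eq:sandwich}
0\le\partial_ih_k(S)\le\partial_i\Lambda(S)\qquad\text{for all }k,\ S\text{ and }i\notin S.
\end{equation}
In particular $0\le h_k\le\Lambda\le H$, where $H=\Lambda(X)=O(KB\log n)$.

\smallskip
\emph{Step 3: storing all layers.} Let $\nu=\lceil\log_2n\rceil$, and let $Z$ be a new set with $2\nu$ elements. Since $\binom{2\nu}{\nu}\ge n$, there is a surjection $U\mapsto k(U)$ from the $\nu$-subsets of $Z$ onto $\{2,\dots,|X|\}$. For $S\subseteq X$ and $U\subseteq Z$, define
\[
h^\circ(S\cup U)=\begin{cases}\Lambda(S)&\text{if }|U|<\nu,\\h_{k(U)}(S)&\text{if }|U|=\nu,\\0&\text{if }|U|>\nu,\end{cases}
\qquad
h(S\cup U)=h^\circ(S\cup U)+2H\sum_{j=\nu-1}^{\nu+1}\min(|U|,j).
\]
The function $h$ takes integer values in $[0,7\nu H]$, and it is nondecreasing. For directions in $X$ this follows from \eqref{eq:sandwich}. Adding an element of $Z$ changes $h^\circ$ only when $|U|\in\{\nu-1,\nu\}$; then $h^\circ$ drops by at most $H$, while the second term grows by at least $2H$.

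Next, $b+h$ is submodular on $X\cup Z$. Squares with both directions in $X$ are covered by Step~2, and squares with one direction in each set by \eqref{eq:sandwich}. A square with both directions in $Z$ has zero slack for $h^\circ$ unless its sides contain $\nu-1$, $\nu$ or $\nu+1$ elements of $Z$. In that case the slack of $h^\circ$ is at least $-2H$, and the second term of $h$ contributes $2H$.

Finally, $b$ and $b+h$ are coprime on $X\cup Z$. Let $v\in\V(b)\cap\V(b+h)$. By Lemma~\ref{lem:basic}(2), $v$ is the sum of a modular function and a function $u$ on $X$. Restricting to the subcubes with $|U|=\nu$ gives $u\in\V(b+h_k)$ for every $k$. So every $S\subseteq X$ with $|S|\ge2$ is the top of a square that is tight for $u$, and $u$ is modular by Lemma~\ref{lem:basic}(1).

\smallskip
\emph{Step 4: adding a ruler.} Let $r$ be minimal with $2^r\ge7\nu H$. Then $r=O(\log n)$. Apply Theorem~\ref{thm:ruler} to $f_0=b+h$ and $f_1=b+2^r$, with an $(r,3)$-ruler $Y$. We obtain a ray $F$ on $N_0=X\cup Z\cup Y$ with a square of slack $1$, and
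\[
\|F-b\|\le7\nu H+6\cdot2^r=O(KB\log^2n).\qedhere
\]
\end{proof}

\subsection{Many rays near a given ray}
The next lemma provides the pieces that we will insert. It shows that prescribing a small part of a submodular function still leaves room for arbitrary rays in almost all of its subcubes.

\begin{lemma}\label{lem:vertices}
Let $I$ be a set with $m\ge2$ elements, and let $0<\delta<1$. There are a finite set $J$ and a down-set $\cZ\subseteq2^J$, containing all sets of size at most $2$, such that the polyhedron
\[
\pol K=\bigl\{g\text{ submodular on }I\sqcup J~;~g(S\cup U)=-|S|\,|U|\text{ for all }S\subseteq I,\ U\in\cZ\bigr\}
\]
has at least $t_m^{(1-\delta)2^{|J|}}$ vertices.
\end{lemma}

\begin{proof}
Choose a representative $\rho$ of each ray on $I$, normalized by $\partial_i\rho(I-i)=0$ for all $i$ and $\max_i\partial_i\rho(\varnothing)=1$. All marginals of $\rho$ lie in $[0,1]$.

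Let $d\ge3$ and $J=J_0\sqcup J_1\sqcup\dots\sqcup J_{d-1}$, where $|J_0|=d$ and $|J_j|=M$ for $j\ge1$. Give the label $1$ to the elements of $J_0$, and the label $j$ to those of $J_j$ for $j\ge1$. Let $\sigma(U)\in\mathbb Z/d\mathbb Z$ be the sum of the labels in $U$. Let $\cZ$ consist of the sets that avoid $J_0$ or have size at most $2$. We call a set $U\subseteq J$
\begin{itemize}
\item \emph{high} if $U\notin\cZ$ and $\sigma(U)=1$;
\item \emph{free} if $U\notin\cZ$, $\sigma(U)\notin\{0,1\}$, and $1\le|U\cap J_j|\le M-d$ for all $j\ge1$;
\item \emph{low} otherwise.
\end{itemize}
As $M\to\infty$, the residue $\sigma$ of a random set equidistributes, and the proportion of free sets is at least $1-2^{-d}-2/d-o(1)$. Fix $d$, and then $M$, so that this proportion is at least $1-\delta$.

Assign an arbitrary normalized ray $\rho_U$ to each free set $U$. Put $\rho_U=0$ if $U$ is low, and $\rho_U(S)=|S|$ if $U$ is high. Consider
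\[
g(S\cup U)=\rho_U(S)-|S|\,|U|+\beta(U),
\]
where $\beta=0$ on $\cZ$. Squares with both directions in $I$ have nonnegative slack. For $i\in I$ and $z\in J$,
\begin{equation}\label{eq:cross}
\Delta_{(i,z\,|\,S\cup U)}g=1+\partial_i\rho_U(S)-\partial_i\rho_{U+z}(S)\ge0 .
\end{equation}
A square with both directions in $J$ and top $S\cup U$ is tight if $U\in\cZ$. For $U\notin\cZ$, we make all such slacks nonnegative by choosing $\beta(U)$ sufficiently negative, in order of increasing $|U|$. Then $g\in\pol K$.

We claim that every point of the smallest face of $\pol K$ containing $g$ agrees with $\rho_U$, up to a modular function, on the subcube $\{S\cup U~;~S\subseteq I\}$ of each free set $U$. This proves the lemma. Indeed, the faces obtained from different assignments are then disjoint. Each of them contains a vertex, because a modular function vanishing on all sets of size at most one is zero, so that $\pol K$ contains no line.

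To prove the claim, let $v\in\V(g)$ vanish on all sets $S\cup U$ with $U\in\cZ$. Put $\kappa_i(U)=\partial_iv((I-i)\cup U)$. If $U+z$ is high and $U$ is not, then \eqref{eq:cross} is an equality for $S=I-i$, so $\kappa_i(U)=\kappa_i(U+z)$. We deduce:
\begin{itemize}
\item[$(\ast)$] If $U$ is not high and $|J_j\setminus U|\ge|U\cap J_0|$ for all $j\ge1$, then $\kappa_i(U)=0$ for all $i$.
\end{itemize}
This is clear if $U\in\cZ$. Otherwise $\sigma(U)\ne1$, and there is $z\notin U\cup J_0$ such that $U+z$ is high. Take $z'\in U\cap J_0$. The set $U'=U+z-z'$ has $\sigma(U')=0$ and satisfies the hypotheses of $(\ast)$. Since $\kappa_i(U)=\kappa_i(U+z)=\kappa_i(U')$, statement $(\ast)$ follows by induction on $|U\cap J_0|$.

Now let $U$ be free. As $\rho_U$ is a ray, $v(\,\cdot\cup U)\in\lambda\rho_U+\Mod$ for some $\lambda$. Choose $i$ with $\partial_i\rho_U(\varnothing)=1$, so that $\lambda=\partial_iv(U)-\kappa_i(U)$. Choose $z\in U\setminus J_0$ with $\sigma(U-z)=0$. Then $U-z$ is low, so $v(\,\cdot\cup(U-z))$ is modular and the square $(i,z\,|\,U-z)$ is tight for $g$. Hence $\partial_iv(U)=\kappa_i(U-z)$. Applying $(\ast)$ to $U$ and to $U-z$ gives $\lambda=0$, which proves the claim.
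\end{proof}

\begin{proposition}\label{prop:many}
For all $m\ge2$ and $0<\delta<1$ there is a constant $C'$ with the following property. Let $N_0\subseteq[n]$ satisfy $|N_0|\le n-C'\log n$, and let $F$ be a ray on $N_0$ with a square of slack $1$. Then at least $t_m^{(1-\delta)^22^{n-m}}$ different rays of $\SC_n$ contain a function $G'$ with $\|G'-F\|\le C'n^2$.
\end{proposition}

The idea is to place an independently chosen vertex of $\pol K$ on almost every subcube parallel to $I\cup J$. Rulers supply the slack needed for these independent choices, without creating new deformations.

\begin{proof}
In this proof the implied constants depend on $m$ and $\delta$.

\smallskip
\emph{Step 1: the construction.} Take $I,J,\cZ,\pol K$ from Lemma~\ref{lem:vertices}. Choose an integer $L\ge1$ such that $\bigl|g(S\cup U)+|S|\,|U|\bigr|\le L/4$ for all vertices $g$ of $\pol K$ and all $S,U$. Choose $c\ge4$ such that $(|J|+1)\,2^{-c}\sum_{j\le3}\binom cj\le\delta$, and let $r$ be minimal with $2^r\ge10Ln^2$.

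If $C'$ is large enough, we can write $[n]=N\sqcup I\sqcup J$, where $N$ contains $N_0$ and $(r,c)$-rulers $Y_*$ and $Y_z$ ($z\in J$), all pairwise disjoint. From now on $A$, $S$ and $U$ denote subsets of $N$, $I$ and $J$. Call $A$ \emph{active} if it contains at least four heavy elements of each ruler. By the choice of $c$, there are at least $(1-\delta)2^{|N|}$ active sets.

Let $e_0=(a_0,b_0\,|\,A_0)$ be a square of $N_0$ with $\Delta_{e_0}F=1$. On any ground set containing $N_0$, the formula
\[
\psi(A)=\min(|A|,|A_0|+1)-|A|-\one\bigl[A\in\{A_0+a_0,\,A_0+b_0\}\bigr]
\]
defines a nonincreasing function with slack $-1$ on $e_0$ and nonnegative slack on all other squares. (Up to a modular term, this is the function used in \cite[Claim~2]{CC25} to show that no elementary inequality is redundant.) Define
\begin{align*}
\chi_*(A\cup S)&=\psi(A)-L\,|A|\,|S|+\text{const}&&\text{on }N_0\cup I,\\
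\chi_z(A\cup S)&=(L+1)\psi(A)-L\tbinom{|A|+1}{2}-|S|+\text{const}&&\text{on }(N\setminus Y_z)\cup I,
\end{align*}
where the constants make the minimum values zero. These functions are nonincreasing with values in $\{0,\dots,2^r\}$. Each has slack $-1$ on the squares $(a_0,b_0\,|\,A_0\cup S)$ and nonnegative slack elsewhere. Let $R_*$ and $R_z$ be the associated functions for the rulers $Y_*$ and $Y_z$, and set
\[
G_0(A\cup S\cup U)=F(A)+R_*(A\cup S)+\sum_{z\in U}R_z(A\cup S)-L\,|A\setminus N_0|\,|S\cup U| .
\]

Choose an arbitrary vertex $g_A$ of $\pol K$ for every active set $A$. We put $G=G_0+\gamma$, where
\[
\gamma(A\cup S\cup U)=\begin{cases}g_A(S\cup U)+|S|\,|U|&\text{if $A$ is active,}\\0&\text{otherwise.}\end{cases}
\]
Note that $\|\gamma\|\le L/4$, that $\gamma$ vanishes when $U\in\cZ$, and that $\|G-F\|=O(n^2)$. By Lemma~\ref{lem:ruler}(2),
\begin{equation}\label{eq:fiber}
G(A\cup\cdot\,)\in g_A+\Mod\qquad\text{for every active }A.
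\end{equation}

\smallskip
\emph{Step 2: $G$ is submodular.} We start with $G_0$. The function $F+R_*$ is submodular by Theorem~\ref{thm:ruler}, and the last term of $G_0$ is clearly submodular. The term $\one[z\in U]\,R_z$ has nonnegative slack on squares with direction $z$, because $R_z$ is nonincreasing.

By Lemma~\ref{lem:ruler}(1) and (3), this term can have negative slack only on a square $(a_0,b_0\,|\,A\cup S\cup U)$ where $A$ is the union of $A_0$ and a nonempty subset of $Y_z$. The slack is then at least $-1$. On a given square this happens for at most one $z$. When it happens, $A$ avoids $Y_*$, so $F+R_*$ has slack $1$. Hence $G_0$ is submodular.

Now let $e$ be a square with a vertex $A\cup S\cup U$ at which $\gamma\ne0$. Then $A$ is active and $|U|\ge3$. If both directions of $e$ are in $I\cup J$, then $\Delta_eG\ge0$ by \eqref{eq:fiber}. Otherwise it suffices to show that $\Delta_eG_0\ge L$. All four vertices of $e$ contain two heavy elements of each ruler. So Lemma~\ref{lem:ruler}(2) applies to all rulers, and the exceptional case of the previous paragraph does not occur. There are four cases.
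\begin{itemize}
\item Both directions are in $N$. As $|U|\ge3$, some $z\in U$ has both directions outside $Y_z$, and then $\Delta_eR_z\ge L$.
\item The directions are in $N\setminus N_0$ and $I\cup J$. The last term of $G_0$ contributes $L$.
\item The directions are $a\in N_0$ and $z\in J$. The term $\one[z\in U]\,R_z$ contributes $-\partial_a\chi_z\ge L$.
\item The directions are in $N_0$ and $I$. Then $\Delta_eR_*=L$.
\end{itemize}

\smallskip
\emph{Step 3: the deformations of $G$.} For $a\in N$ and $x\in I\cup J$, let $\mu_{ax}$ be the indicator function of the sets containing both $a$ and $x$. We show that
\begin{equation}\label{eq:defs}
\V(G)\subseteq\R G+\operatorname{span}(\mu_{ax})+\Mod .
\end{equation}

Fix $S$. By Example~\ref{exm:coprime}, applied with the square $e_0$, the functions $F$ and $F+\chi_*(\,\cdot\cup S)$ are coprime on $N_0$. So $F_S=F+R_*(\,\cdot\cup S)$ is a ray by Theorem~\ref{thm:ruler}, and it still has slack $1$ on $e_0$. In the same way, $F_S$ and $F_S+\chi_z(\,\cdot\cup S)$ are submodular and coprime on $N\setminus Y_z$, so $F_S+R_z(\,\cdot\cup S)$ is a ray. Consequently, $G(\,\cdot\cup S\cup U)$ is a ray on $N$ whenever $|U|\le1$.

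Let $v\in\V(G)$. For $|U|\le1$ we thus have
\[
v(\,\cdot\cup S\cup U)\in\lambda_{S,U}\,G(\,\cdot\cup S\cup U)+\Mod .
\]
For $A\subseteq N_0$ we have $G(A\cup S\cup U)=F(A)$. By Lemma~\ref{lem:basic}(2), the restrictions to $N_0$ of the functions $v(\,\cdot\cup S\cup U)$ differ only by constants. As $F$ is not modular, all the $\lambda_{S,U}$ are equal. After subtracting a multiple of $G$, we may therefore assume that $v$ is modular in $A$ whenever $|U|\le1$.

Let $v^*$ be the function that is modular in $A$ for each $S\cup U$ and agrees with $v$ when $|A|\le1$. For $|A|\le1$, the function $G(A\cup\cdot\,)$ is modular by Lemma~\ref{lem:ruler}(1), and hence so is $v(A\cup\cdot\,)$. It follows that $v^*$ is modular in $A$ and in $S\cup U$ separately, that is, $v^*\in\operatorname{span}(\mu_{ax})+\Mod$.

Fix $A$, and put $u=(v-v^*)(A\cup\cdot\,)$. Then $u\in\V(G(A\cup\cdot\,))$, and $u$ vanishes when $|U|\le1$. If $A$ is not active, all squares with both directions in $J$ are tight, so $u=0$. If $A$ is active, those with top $S\cup U$ and $U\in\cZ$ are tight, so $u$ vanishes when $U\in\cZ$. By \eqref{eq:fiber}, $g_A\pm\eta u\in\pol K$ for small $\eta>0$, and $u=0$ because $g_A$ is a vertex. This proves \eqref{eq:defs}.

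\smallskip
\emph{Step 4: removing segments.} Let $\sigma_{ax}$ be the least slack of $G$ on a square with directions $a\in N$ and $x\in I\cup J$. The square $(a,x\,|\,\varnothing)$ shows that $\sigma_{ax}\le L$. The function $\mu_{ax}$ has slack $-1$ in these two directions and slack $0$ otherwise. Hence
\[
G'=G+\sum_{a,x}\sigma_{ax}\,\mu_{ax}
\]
is submodular, and $\|G'-F\|=O(n^2)$. Every square that is tight for $G$ is tight for $G'$, so \eqref{eq:defs} gives $\V(G')\subseteq\R G'+\operatorname{span}(\mu_{ax})+\Mod$. Since $G'$ has a tight square in each pair of directions $a,x$, no $\mu_{ax}$ can occur. Thus $G'$ is a ray.

The restriction of $G'$ to $N_0$ is $F$. So two choices of $(g_A)$ that give the same ray give functions $G'$ differing by a modular function. By \eqref{eq:fiber}, the two vertices chosen for each active $A$ then differ by a modular function, and so they coincide. The number of rays obtained is therefore at least
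\[
\bigl(t_m^{(1-\delta)2^{|J|}}\bigr)^{(1-\delta)2^{|N|}}=t_m^{(1-\delta)^22^{n-m}}.\qedhere
\]
\end{proof}

\subsection{Density of the rays}
To compare the count in Proposition~\ref{prop:many} with $t_n$, we only need to know that $2^{-n}\log t_n$ is bounded. This follows from a standard encoding of faces by sums of tight inequalities, of the kind used by Graham, Yao and Yao \cite{GYY80} for the cone of metrics.

\begin{lemma}\label{lem:bounded}
The number $\tau=\sup_{m\ge2}2^{-m}\log_2t_m$ is finite.
\end{lemma}

\begin{proof}
Put $D=2^m$. Given a ray of $\SC_m$, add up a maximal linearly independent family of functionals $\Delta_e$ that vanish on it. The sum determines the ray, which is its zero set in $\SC_m$. It is an integer vector in $\R^D$ of $\ell_1$-norm at most $4D$, and there are at most $2^D\binom{5D}{D}\le2^{6D}$ such vectors.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $\delta>0$ and all $n\ge n_0(\delta)$. Let $f$ be a polymatroid on $[n]$ with $f(\{i\})\le1$ for all $i$, and let $1/n\le\eps\le1$. Then at least $t_n^{1-\delta}$ different rays of $\SC_n$ contain a function $g$ with $g(\varnothing)=0$ and
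\[
\|g-f_\eps\|\le\frac{C\log^2n}{\eps}.
\]
In particular, $|g(S)-f(S)|\le\eps f(S)+C\eps^{-1}\log^2n$ for all $S\subseteq[n]$.
\end{theorem}

\begin{proof}
We may assume that $\delta<1$. Put $\delta'=\delta/3$, and choose $m$ with $2^{-m}\log_2t_m\ge(1-\delta')\tau$. Let $C'$ be the constant of Proposition~\ref{prop:many} for $m$ and $\delta'$.

Let $X\subseteq[n]$ have $n-\lfloor\log^2n\rfloor$ elements. The marginals of $f_\eps$ lie in $[0,1]$, so
\[
|f_\eps(S)-f_\eps(S\cap X)|\le\log^2n\qquad\text{for all }S\subseteq[n].
\]
By Lemma~\ref{lem:smooth}, Proposition~\ref{prop:one} applies to the restriction of $f_\eps$ to $X$, with $B=2/\eps$. It gives a ray $F$ on a set $N_0\supseteq X$ with $|N_0\setminus X|=O(\log n)$. For $n$ large, we may take $N_0\subseteq[n]$, and $|N_0|\le n-C'\log n$. As functions on $[n]$, we then have $\|n^{-3}F-f_\eps\|=O(\eps^{-1}\log^2n)$ with an absolute constant.

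Now apply Proposition~\ref{prop:many} to $F$. The binary logarithm of the number of rays it produces is at least
\[
(1-\delta')^22^{n-m}\log_2t_m\ \ge\ (1-\delta')^3\,\tau\,2^n\ \ge\ (1-\delta)\log_2t_n .
\]
For $n\ge C'$, their representatives satisfy $\|n^{-3}G'-n^{-3}F\|\le1$. So the functions $g=n^{-3}(G'-G'(\varnothing))$ are as required. The last assertion follows from $(1-\eps)f\le f_\eps\le f$.
\end{proof}

\begin{corollary}\label{cor:polytopes}
Let $\delta>0$, let $n$ be large in terms of $\delta$, and let $\pol P\subseteq[0,1]^n$ be a deformed permutahedron. For each $1\le p<\infty$, there are at least $t_n^{1-\delta}$ indecomposable deformed permutahedra $\pol Q\subseteq\R^n$, none a translated dilate of another, such that
\[
d_p(\pol P,\pol Q)=\begin{cases}O(\sqrt n\,\log n)&\text{if }p=1,\\ O(n^{1/(p+1)}\log^2n)&\text{if }p>1.\end{cases}
\]
The implied constants are absolute.
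\end{corollary}

\begin{proof}
Write $\pol P=\pol P_f$. The marginals of $f$ are the coordinates of the vertices of $\pol P$, so $f$ satisfies the hypotheses of Theorem~\ref{thm:main}. Lemmas~\ref{lem:hausdorff} and~\ref{lem:smooth} give $d_1(\pol P,\pol P_{f_\eps})\le3\eps n$. Both polytopes lie in the unit cube, so $d_p(\pol P,\pol P_{f_\eps})\le(3\eps n)^{1/p}$. For the functions $g$ of Theorem~\ref{thm:main}, we obtain
\[
d_p(\pol P,\pol P_g)\le(3\eps n)^{1/p}+3C\eps^{-1}\log^2n .
\]
Take $\eps=n^{-1/2}\log n$ if $p=1$, and $\eps=n^{-1/(p+1)}$ otherwise.
\end{proof}

\begin{remark}\label{rmk:matroids}
Matroid polytopes do not suffice for such an approximation. Let $\pol P\subseteq[0,1]^n$ be the convex hull of the permutations of $(\frac1n,\frac2n,\dots,1)$. Let $\pol Q$ be a translated dilate of a $0/1$-polytope with $d_2(\pol P,\pol Q)\le\eta\sqrt n$, where $\eta\le1$. The vertices of $\pol P$ lie on a sphere of radius $\varrho\le\sqrt n$, whose center we take as the origin.

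For a vertex $x$ of $\pol P$, let $y$ be a vertex of $\pol Q$ maximizing $\langle x,\cdot\rangle$. Then $\langle x,y\rangle\ge\varrho^2-\varrho\eta\sqrt n$ and $\|y\|_2\le\varrho+\eta\sqrt n$, so $\|x-y\|_2^2\le5\eta n$. On the other hand, each coordinate of $y$ takes at most two values. For a random $x$ and large $n$, we get $|x_i-y_i|\ge1/10$ with probability at least $1/2$. Hence $\eta\ge1/1000$.
\end{remark}

\begin{remark}\label{rmk:lower}
The additive term in Theorem~\ref{thm:B} cannot be replaced by one that tends to zero. Let
\[
f(S)=\min(1,|S\cap\{1,2\}|)+\min(1,|S\cap\{3,4\}|).
\]
If $g$ is submodular and $\|g-f\|<1/4$, then no square with directions $1,2$ or $3,4$ is tight for $g$. So two nonparallel segments are Minkowski summands of the polytope of $g$, and $g$ is not a ray.
\end{remark}

The polynomial loss in Corollary~\ref{cor:polytopes} comes only from the smoothing. If $f$ has marginals in $[0,1]$ and all its slacks are $O(1/n)$, as for the permutahedron in Remark~\ref{rmk:matroids}, then Proposition~\ref{prop:one} applies directly with $B=O(1)$, and the same proof gives an additive error $O(\log^2n)$. In general, the worst-case $\ell_1$-distance to the nearest indecomposable polytope lies between a positive constant and $O(\sqrt n\log n)$. We leave its order open.

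\begin{question}
Is every deformed permutahedron in $[0,1]^n$ within $\ell_1$-Hausdorff distance $(\log n)^{O(1)}$, or even $O(1)$, of an indecomposable one?
\end{question}

\end{document}
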